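# Resilient Clustering Without Extra Centers in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering algorithm is resilient if it reassigns few points when all distances change by a factor $1\pm\xi$. Earlier work obtains resiliency by opening extra centers. We show that these are unnecessary for $k$-median and $k$-means when the Euclidean or doubling dimension $D$ is fixed. Our randomized algorithm always returns at most $k$ clusters, and its expected cost is at most $1+\varepsilon$ times the optimum. Under shared randomness, the expected fraction of points whose cluster label changes is $\varepsilon^{-O_D(1)}\xi$, independently of the number of points, of $k$, and of the aspect ratio. In a finite metric $X$, preserving the centers as well as the labels adds $O(\varepsilon^{-1}\xi\log|X|)$ to a bound of this form. The exponent must grow with the dimension: for Euclidean $k$-means and small $\varepsilon$, the coefficient of $\xi$ is at least $\varepsilon^{-(D-D_0)/4}$ once $D$ exceeds an absolute constant $D_0$.

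## 1. Introduction

A clustering is seldom computed only once. Measurements are repeated, points drift, and embeddings are retrained. Such changes barely affect the optimal cost, yet they can alter the optimal clusters completely. Ahmadian et al. (2024) therefore asked for *resilient* algorithms. When run with the same random bits on two inputs whose distances agree up to a factor $1\pm\xi$, such an algorithm should assign almost all points in the same way.

Bateni, Lattanzi, Monemizadeh and Norouzi-Fard (2026) study this question for $(1+\varepsilon)$-approximation on a grid $[\Delta]^D$. For fixed $\varepsilon$ and $D$, their coreset gives a solution with $O(k\log\Delta+\log^2\Delta)$ centers. Their bound on the reassigned fraction is $O(\sqrt D(1+\xi)/\log\varepsilon^{-1})$, which does not vanish with $\xi$. They also show that constant-factor algorithms with $O(k)$ centers must reassign an $\Omega(\xi)$ fraction, and they take this as a reason to use bi-criteria solutions. This leaves a basic question open. Can one algorithm have near-optimal cost, use only $k$ clusters, and reassign only an $O(\xi)$ fraction?

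**Our Contributions.** We show that it can, in every fixed dimension.

**(1) An approximation scheme.** Theorem 3.1 gives a $(1+\varepsilon)$-approximation in expectation, with at most $k$ clusters, that relabels an expected $\varepsilon^{-O_D(1)}\xi$ fraction of the points. It covers $k$-median and $k$-means, in $\mathbb R^D$ and in doubling metrics. Thus resiliency of order $\xi$ does not require a bi-criteria solution. This is consistent with the formal lower bounds of Bateni et al.

**(2) Stable centers.** In $\mathbb R^D$, good centers need not be data points and they move with the data, so Theorem 3.1 compares cluster labels. In a finite metric $X$, one can require the assigned center itself to stay the same, as Ahmadian et al. do. Corollary 3.2 achieves this with an additional term $O(\varepsilon^{-1}\xi\log|X|)$.

**(3) A lower bound.** For Euclidean $k$-means in dimension $D\ge D_0$, Theorem 4.1 shows that the coefficient of $\xi$ is at least $\varepsilon^{-(D-D_0)/4}$ for small $\varepsilon$, whatever the running time.

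We do not determine the exact exponent, or whether the term $\log|X|$ is needed.

**Overview and intuition.** The difficulty is the budget $k$, since a change in one place may have to be paid for anywhere else. We first compute a price $\lambda$ for one center. The ratio $m\approx\mathrm{OPT}/\lambda$ can be much smaller than $k$. We then split the points into $k+\mathrm{poly}(1/\varepsilon)\,m$ *atoms*, in expectation, so that only $\mathrm{poly}(1/\varepsilon)\,m$ merges remain to be chosen.

If $m$ is bounded, we add a little noise to the cost of each merge and optimize exactly. A merge then changes only if its noise lies in an interval of length proportional to $\xi$. For large $m$, we cut the instance into pieces and hash the pieces into groups. Each group must supply an equal, bounded number of merges. The pieces have soft boundaries, so the objective of a group varies continuously with the metric as long as its atoms are unchanged. Piece sizes adapt to the places where merges are cheap, which keeps the bound polynomial in $1/\varepsilon$.

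For the lower bound, we embed an expander code of length $\varepsilon^{-\Omega(D)}$ in $\mathbb R^D$. Near-optimal clusterings fall into well-separated classes, and a very small perturbation forces a change of class.

**Related work.** The closest papers are the two above. We also build on the following.

*Approximation schemes.* Schemes without stability guarantees are due to Arora et al. (1998), Friggstad et al. (2019) and Cohen-Addad et al. (2019; 2021; 2026).

*Lipschitz continuity and sensitivity.* Kumabe and Yoshida (2023) study stability under $\ell_1$ changes of weights. Gima et al. (2025) give approximation schemes with polylogarithmic Lipschitz constants for problems on planar and bounded-treewidth graphs. Fleming and Yoshida (2024) and Yoshida and Zhang (2026) derive lower bounds for single edits from PCPs and codes.

*Tools.* Our radii are a variant of those of Mettu and Plaxton (2003). We use min-wise sampling (Broder, 1997), exponential races (cf. Kleinberg and Tardos, 2002), and isolation by noise (Mulmuley et al., 1987; Beier and Vöcking, 2006). Our random bands of scales resemble the pivot grids of Bateni et al. The lower bound combines expander codes (Sipser and Spielman, 1996), the conflict graph of Feige et al. (1996), the vertex-cover encoding of Awasthi et al. (2015), and an overlap-gap argument (Gamarnik, 2021).

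**Outline of the paper.** Section 2 fixes notation. Section 3 gives the algorithm and proves its resiliency, and Section 4 proves the lower bound. The appendices contain the remaining proofs.

## 2. Preliminaries

An instance is an indexed family $P$ of $n$ points in a metric space $(X,d)$. In the *Euclidean model*, $X=\mathbb R^D$. In the *discrete model*, $X$ is finite and has doubling dimension at most $D$. Let $z=1$ for $k$-median and $z=2$ for $k$-means. For nonnegative weights $w$ on $P$, put
$$\mathrm{cost}(w)=\min_{c\in X}\sum_p w(p)\,d(p,c)^z .$$
A *clustering* gives each point a label, and its cost is the sum of the costs of the label classes. We write $\mathrm{OPT}_j$ for the optimum with $j$ labels, and $\mathrm{OPT}=\mathrm{OPT}_k$.

**Definition 2.1** ($\xi$-close instances). Two instances on the same index set are *$\xi$-close* if $(1-\xi)d\le d'\le(1+\xi)d$ on all pairs from $P$ (Euclidean model) or from $X$ (discrete model).

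**Definition 2.2** (Resiliency). An algorithm is *$L\xi$-resilient* if, for all $0<\xi\le1$ and all $\xi$-close instances, two runs with the same random bits give different labels to at most $L\xi n$ points in expectation.

We use two known facts.

* By Kirszbraun's theorem, a Lipschitz map from a subset of $\mathbb R^D$ to $\mathbb R^D$ extends to $\mathbb R^D$ with the same constant. Hence, in both models, $\mathrm{cost}(w)$ changes by a factor $e^{O(\xi)}$ when $\xi\le1/2$.
* Let $\mathrm{LP}_j$ be the minimum of $\sum_{p,q\in P}d(p,q)^zx_{pq}$ subject to $\sum_qx_{pq}=1$, $0\le x_{pq}\le y_q$ and $\sum_q y_q\le j$. Then $\mathrm{OPT}_j=\Theta(\mathrm{LP}_j)$ (Charikar et al., 2002; Ahmadian et al., 2020).

Running times refer to real arithmetic with random reals. Solving these linear programs and evaluating $\mathrm{cost}(w)$ count as polynomial-time operations.

**Conventions.** Outside Section 4, constants depend only on $D$, and $\varepsilon$ is small in terms of $D$. We write $\mathrm{poly}(x)$ for $x^{O(1)}$. We fix parameters
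$$1/\varepsilon\ll K_1\ll K_2\ll H\ll T\ll F\ll K_3\ll N\ll Z\ll W\ll M\ll m_0,$$
each a sufficiently large constant power of the previous one. A bare "poly" means $\mathrm{poly}(m_0)=\varepsilon^{-O(1)}$. The closed ball $B(x,t)$ consists of points of $P$, and $\delta_p$ is a unit weight at $p$. We write $\langle x\rangle=\min(1,\max(0,x))$.

## 3. Resilient Clustering Construction

If $\mathrm{OPT}=0$, we label each point by its lowest-indexed copy. Otherwise, Algorithm RESILIENTMERGE has five steps. Steps 2–5 form a *trial*, which is repeated with fresh shared randomness until one is accepted.

**Step 1: Price and radii.** Let $V$ be a fixed constant multiple of $\mathrm{LP}_k$ with $V\ge\max(4\,\mathrm{OPT},\mathrm{LP}_k)$. Let $\lambda=\min_{0\le j<k}\mathrm{LP}_{k-j}/(j+1)$. Round both up to the grid $\{e^{i+u}:i\in\mathbb Z\}$, where $u$ is uniform in $[0,1]$. Put $m=V/\lambda\ge1$, $h=\lfloor\varepsilon m\rfloor$ and $\lambda_0=\lambda/T$. For $x\in X$, define
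$$\rho_x=\min\{t>0:t^z|B(x,t)|\ge\lambda_0\},\qquad \nu_x=\rho_x^z/\lambda_0,$$
$$\pi^K_x=\min_{q\in P}\big(d(x,q)+K\rho_q\big),\qquad \Gamma_K(x)=\{p\in P:d(p,x)\le K\min(\rho_p,\rho_x)\}.$$
We regard $\nu$ as a measure on $P$. We write $\pi=\pi^{K_2}$ and $\Gamma_K(U)=\bigcup_{x\in U}\Gamma_K(x)$.

**Step 2: Atoms.** Order $P$ uniformly at random, and draw $\theta$ with $\ln\theta$ uniform in $[0,\varepsilon]$. A point $p$ is *dense* if $K_1\rho_p\le\theta\pi_p$. A point $s$ is a *name* if there is a dense *witness* $p$ such that $d(p,s)\le3\theta\rho_p$ and no point of $B(p,3\rho_p/\theta)$ precedes $s$. Let $S$ be the set of names. For dense $p$, the earliest point of $B(p,3\rho_p)$ is a name.

For $K\ge K_2$, let $\mathrm{jump}_K(p)$ be the earliest name $s$ with
$$d(p,s)\le\theta\pi_p^K\quad\text{and}\quad K\rho_s\le4\theta\pi^K_p .$$
Such a name exists. The minimizer $q$ in $\pi_p^K$ has $\pi_q=K_2\rho_q$, so it is dense, and the earliest point of $B(q,3\rho_q)$ qualifies.

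For dense $p$, let $\sigma(p)$ be the earliest name in $B(p,3\theta\rho_p)$. For other $p$, let $\sigma(p)=\mathrm{jump}_{K_2}(p)$. The *atom* of $s$ is $\sigma^{-1}(s)$. We represent it by the weights
$$b_s=\frac{\delta_s}{T\nu_s}+\sum_{\sigma(p)=s}\kappa_p\delta_p,\qquad \kappa_p=\Big\langle2-\frac{d(p,s)}{F\rho_s}\Big\rangle .$$
The first term, the *anchor*, will pay for the distant points that $\kappa$ omits.

**Step 3: Plans.** A *plan* $\Pi$ is a set of arcs $(s,t)$ and $(s,\bot)$, with $s,t\in S$. Each name is the tail of at most one arc, and no head is a tail. A name that is not a tail forms a *star* together with the names pointing to it. An arc $(s,\bot)$ is a *jump*. With $\ell_s=\pi_s^{K_3}$, define for $s,t\in P$
$$\mathrm{len}(s,t)=\frac{d(s,t)}{N\min(\rho_s,\rho_t)},\qquad \mathrm{len}(s,\bot)=\frac{\ell_s}{T^3\rho_s}.$$

A plan whose arcs have length at most 2 defines a clustering. Start at $s=\sigma(p)$ and replace $s$ by $\mathrm{jump}_{K_3}(s)$ while $(s,\bot)\in\Pi$. Each replacement shrinks $\rho_s$, so this path ends in a star. The head of that star is the label of $p$. There are at most $|S|-|\Pi|$ labels. Put
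$$\mathrm{val}(\Pi)=\sum_{\text{stars }Q}\mathrm{cost}\Big(\sum_{s\in Q}b_s\Big)+\sum_{(s,\bot)\in\Pi}\sum_pb_s(p)\big(d(p,s)+\ell_s\big)^z+\sum_p(1-\kappa_p)d(p,\sigma(p))^z,$$
and $\mathrm{price}(\Pi)=\mathrm{val}(\Pi)-\mathrm{val}(\emptyset)$. A *move* is a jump or a star with at least one arc. The price is additive over moves, and deleting an arc never increases it.

**Step 4: Pieces.** Define
$$r_p=\inf\Big\{x>0:\ |B(p,xH\rho_p)|>\big(1+\tfrac1H\big)\big|B\big(p,\tfrac{\rho_p}{xH}\big)\big|\Big\}.$$
We call $p$ *calm* if $r_p>1$, and *rough* otherwise. Near a calm point, the data look like a single point mass.

We try every guess $\mu=\lambda_0e^{i/W^2}/100$, $i=0,1,\dots$, for the price of a merge, up to the first one exceeding $Z\lambda_0$. If $m\le m_0$, there is a single piece, with membership function $\psi\equiv1$. Otherwise we proceed as follows.

For $Q=\{p\}$, put $\mathrm{rate}(Q)=\ell_p^z/\nu_p$ and $\mathrm{len}(Q)=\mathrm{len}(p,\bot)$. For larger $Q\subseteq P$, put $\mathrm{rate}(Q)=\mathrm{cost}(\sum_{q\in Q}\delta_q/\nu_q)/(|Q|-1)$, and let $\mathrm{len}(Q)$ be the largest length of a pair in $Q$. Define
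$$\mathrm{score}(Q)=\max\Big\{\frac{\mathrm{rate}(Q)}\mu,\ 2\,\mathrm{len}(Q),\ \max_{q\in Q}\frac1{r_q},\ \max_{q\ne q'\in Q}\frac{\rho_q}{d(q,q')}\Big\},$$
$$\alpha_p=\min\Big\{2,\ r_p,\ \min_{Q\ni p}\mathrm{score}(Q)\Big\},\qquad a_p=\nu_p\max(1,\alpha_p)^{-W^2}.$$
The *activity* $a_p$ is significant where the data are rough or a cheap merge is available.

Split the radii into *bands* $[t,te^W)$, where $t=e^{(i+u')W}$, $i\in\mathbb Z$, and $u'$ is uniform in $[0,1]$. For a large constant $b$, let $\chi_t(q)=\min(1,\rho_q/t,te^{2W}/\rho_q)^b$. Let $R_t(p)$ be the least $R\in[t,te^{2W}]$ with
$$(R/t)^{1/W}\sum_{q\in B(p,R)}a_q\chi_t(q)\ge M,$$
or $te^{2W}$ if there is none. Draw independent standard exponentials $E_q$, and put
$$\mathrm{key}_t(p,q)=\frac{E_q}{\nu_q\chi_t(q)}\Big(1+\frac{d(p,q)}{R_t(p)}\Big)^{W^2}.$$
Each pair $(t,q)$ is a piece, with membership function
$$\psi_{t,q}(p)=\Big\langle W\ln\min\Big\{\frac{\rho_p}t,\ \frac{te^W}{\rho_p},\ \frac{R_t(p)}{W^4\rho_p},\ \frac{R_t(p)}{4d(p,q)},\ \min_{q'\neq q}\frac{\mathrm{key}_t(p,q')}{\mathrm{key}_t(p,q)}\Big\}\Big\rangle .$$

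**Step 5: Optimization.** Send each piece independently to a uniformly random one of $G=\lceil m/m_0\rceil$ groups. Let $\varphi_g$ be the maximum of $\psi$ over the pieces of group $g$ (zero if there are none). For an arc $e$, let $\mathrm{pen}_g(e)$ be the maximum of $\langle\mathrm{len}(e)-1\rangle$ and of $1-\varphi_g(s)$ over the names $s$ in $e$.

Give each possible arc independent noise $\zeta_e$, uniform in $[0,\lambda/m_0^3]$. Put $J=|S|-k+h$ and $\Lambda=2\lambda/\varepsilon$. Among plans with at most $m_0^2$ arcs, let $\Pi_g$ minimize
$$\Phi_g(\Pi)=\mathrm{price}(\Pi)+\sum_{e\in\Pi}\big(\zeta_e+2\Lambda\,\mathrm{pen}_g(e)\big)+\Lambda\big(J/G-|\Pi|\big)_+ .$$
Let $\Phi(\mu)=\sum_g\Phi_g(\Pi_g)$. Draw $\tau,\tau'$ uniformly from $[0,1]$, and select the least $\mu$ with $\Phi(\mu)\le\min\Phi+\tau\varepsilon V$. Accept the trial if $\Phi(\mu)\le(1+\tau')V$. In that case, output the clustering of $\Pi=\bigcup_g\Pi_g$.

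**Theorem 3.1.** *Fix $D$, let $z\in\{1,2\}$, and let $0<\varepsilon\le1/2$. In both models, RESILIENTMERGE, with $\varepsilon$ rescaled by a constant, returns at most $k$ clusters of expected cost at most $(1+\varepsilon)\mathrm{OPT}$. It is $L\xi$-resilient with $L=\varepsilon^{-O_D(1)}$. Its expected running time is polynomial for fixed $\varepsilon$ and $D$.*

**Corollary 3.2.** *In the discrete model, one can output at most $k$ centers and an assignment to them of expected cost at most $(1+\varepsilon)\mathrm{OPT}$, such that the assigned center changes for an expected fraction $\big(\varepsilon^{-O_D(1)}+O_D(\varepsilon^{-1}\log|X|)\big)\xi$ of the points.*

### 3.1. Analysis

We first collect structural facts. We then bound the cost, and finally the number of relabeled points. Omitted proofs are in Appendices A and B.

Primes refer to a second run on a $\xi$-close instance. We may assume that $\xi$ is below any fixed power of $1/m_0$, since otherwise the resiliency bound is trivial. The rounded values $V,\lambda$ agree in the two runs except with probability $O(\xi)$. When comparing runs, we fix $u$ such that they agree. Then $\rho,\nu,\pi^K,r$ and $\alpha$ change on $P$ by factors $e^{O(\xi)}$.

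**Lemma 3.3.** *Let $K\ge2$. The functions $\rho$ and $\pi^K$ are 1-Lipschitz, and $\rho\le\pi^K\le3K\rho$. Moreover:*

*(a) A ball of radius $Kt$ contains at most $\mathrm{poly}(K)\lambda_0/t^z$ points with $\rho\ge t$. Hence $\nu(\Gamma_K(x))\le\mathrm{poly}(K)$.*

*(b) At most $\mathrm{poly}(K)\lambda_0/t^z$ points $p$ satisfy $t\le d(p,x)\le K\rho_p$. At most $\mathrm{poly}(K)/\nu_x$ satisfy $d(p,x)\le K\rho_p$.*

*(c) If $p$ is dense, every $q\in B(p,4\rho_p)$ has $\rho_q\ge\rho_p/K_2$.*

Call $s$ *early* if, for some $p\in\Gamma_H(s)$, no point of $B(p,2\rho_p)$ precedes $s$. Let $\mathcal E$ and $\mathcal R$ be the sets of early and rough points. The set $\mathcal E$ does not depend on $\theta$, and $S\cup S'\subseteq\mathcal E$ by Lemma 3.3(c).

**Lemma 3.4.** *(a) $\nu\{p:r_p<2\}\le\mathrm{poly}(T)\,m$.*

*(b) The calm points are dense, and they split into at most $k+\mathrm{poly}(T)m$ classes, called clumps. For calm $p$, its clump lies in $B(p,3\rho_p/H)$, all other calm points lie outside $B(p,H\rho_p/4)$, and $1-1/H\le\nu_p|B(p,\rho_p/H)|\le1$.*

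*(c) Suppose $p$ is calm and $\Gamma_H(p)\cap\mathcal E\cap\mathcal R=\emptyset$. Then its clump contains exactly one name. This name is the same in both runs, and both runs assign the whole clump to it.*

We measure the irregularity near a point $s$, and in a set $U$, by
$$\omega_s=\nu(\mathcal R\cap\Gamma_N(s))+|\mathcal E\cap\mathcal R\cap\Gamma_N(s)|,\qquad Y(U)=\sum_{s\in\mathcal E\cap U}\omega_s .$$
A name with $\omega_s<1$ is calm and is the only name of its clump. Therefore
$$J\le\mathrm{poly}(T)\,m+Y(P).\tag{1}$$

**Lemma 3.5.** *For $I\subseteq P$, write $\nu^I=\prod_{s\in I}\nu_s$.*

*(a) If $|I|\le4$, then $\Pr[I\subseteq\mathcal E]\le\mathrm{poly}(H)\,\nu^I$.*

*(b) If $|I|\le2$, then $\mathbb E[\mathbf 1_{I\subseteq\mathcal E}Y(U)]\le\mathrm{poly}(N)\,\nu^I\big(1+\nu(\mathcal R\cap\Gamma_N(U))\big)$.*

*(c) If the sets $U_i$ are disjoint and $\nu(\mathcal R\cap\Gamma_N(U_i))\le x$ for all $i$, then $\sum_i\mathbb E\,Y(U_i)^2\le\mathrm{poly}(N)(1+x)m$.*

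**Lemma 3.6.** *For each $\mu$, the functions $\psi$ have disjoint supports, do not depend on the order or on $\theta$, and change by at most $\mathrm{poly}(W)\xi$. If $m>m_0$, each support $U$ satisfies $\nu(\mathcal R\cap\Gamma_N(U))\le a(\Gamma_N(U))\le M^2$.*

**Approximation guarantee.** Deleting an arc with $\mathrm{pen}_g\ge1/2$ decreases $\Phi_g$. Hence
$$\text{each arc of }\Pi_g\text{ has length below }3/2,\text{ and its names have }\varphi_g>1/2.\tag{2}$$
Different groups therefore use different names. So $\Pi$ is a plan, and $\Phi(\mu)\ge\mathrm{price}(\Pi)+\Lambda(J-|\Pi|)_+$. In an accepted trial, the integer $J-|\Pi|$ is at most $2V/\Lambda=\varepsilon m$, hence at most $h$. Thus $|S|-|\Pi|\le k$.

**Lemma 3.7.** *If all arcs of $\Pi$ have length at most 2, its clustering costs at most $(1+O(\varepsilon))\mathrm{val}(\Pi)$.*

**Lemma 3.8.** *Some guess $\mu$ satisfies $\mathbb E\big(\mathrm{val}(\emptyset)+\Phi(\mu)-\mathrm{OPT}\big)_+=O(\varepsilon V)$.*

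Since $V\ge4\,\mathrm{OPT}$, Markov's inequality shows that a trial is accepted with probability $1-O(\varepsilon)$. Since $V=O(\mathrm{OPT})$, the expected cost conditioned on acceptance is $(1+O(\varepsilon))\mathrm{OPT}$. A set of score at most 2 has $\mathrm{poly}(N)$ elements by the doubling property. So enumeration implements a trial in polynomial time.

**Resiliency guarantee.** A label can change because the atoms change or because the plan changes. We treat these in turn.

**(1) Resiliency of atoms.** Define
$$\mathrm{err}_s=\mathbf 1[s\in S\triangle S']+\nu_s\,\big|\{p\in\Gamma_{F^2}(s):\text{exactly one of }\sigma(p),\sigma'(p)\text{ is }s\}\big| .$$

**Lemma 3.9.** *Fix the order. Each of the events $s\in S$, $\sigma(p)=s$ and $\mathrm{jump}_{K_3}(p)=s$ holds in exactly one run with probability at most $O(\xi/\varepsilon)\mathbf 1_{s\in\mathcal E}$. Moreover, $\mathbb E_\theta\,\mathrm{err}_s\le\mathrm{poly}\cdot\xi\,\omega_s\mathbf 1_{s\in\mathcal E}$.*

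*Proof.* Consider the statements "$p$ is dense", "$s$ is a name", "$s$ is eligible for $p$ under a given rule of Step 2", and "some point preceding $s$ is eligible". Each says that $\theta$ exceeds a threshold. The threshold is built by minima and maxima from ratios of distances, radii and values of $\pi^K$, so it changes by a factor $e^{O(\xi)}$. The statement therefore differs between the runs with probability $O(\xi/\varepsilon)$. Each event in the lemma is a Boolean combination of $O(1)$ such statements, and it implies $s\in\mathcal E$.

If $\omega_s\ge1$, the second claim follows from Lemma 3.3(a). Suppose $s\in\mathcal E$ and $\omega_s<1$. Then $s$ is calm, and Lemma 3.4(c) applies to every calm point of $\Gamma_{F^2}(s)$. So $s\notin S\triangle S'$, and only rough points contribute to $\mathrm{err}_s$. There are at most $\mathrm{poly}\cdot\omega_s/\nu_s$ of them. $\square$

**(2) Resiliency of plans.** Fix $\mu$. Let $U_g$ be the support of $\varphi_g$, and put
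$$\Delta_g=\xi+|J-J'|/G+\sum_{s\in U_g}\mathrm{err}_s .$$

**Lemma 3.10.** *Fix all randomness except the noise. Then $|\Phi_g(\Pi_g)-\Phi'_g(\Pi'_g)|\le\mathrm{poly}\cdot\lambda\Delta_g$. Each arc lies in $\Pi_g\triangle\Pi_g'$ with probability at most $\mathrm{poly}\cdot\Delta_g$.*

*Proof.* The minimum of $\Phi_g$ is within $\Lambda m_0^2$ of $\Lambda(J/G)_+$. So both claims hold if $\Delta_g\ge1$.

Otherwise $S\cap U_g=S'\cap U_g$. Let $\mathcal F$ be the family of plans on these names that have at most $m_0^2$ arcs, each of length at most 2 in the first instance. It does not depend on the noise. By (2) and Lemma 3.6, it contains both minimizers.

We claim that $|\Phi_g-\Phi_g'|\le\mathrm{poly}\cdot\lambda\Delta_g$ on $\mathcal F$. This is clear for the penalties and the last term. For the price, note that $b_s$ and $b_s'$ are supported in $\Gamma_{F^2}(s)$ and have mass at most $\mathrm{poly}/\nu_s$. They differ in $\ell_1$ by at most $\mathrm{poly}\cdot(\xi+\mathrm{err}_s)/\nu_s$. The weights of a move containing $s$ lie within $\mathrm{poly}\cdot\rho_s$ of $s$, and so does an optimal center. For a jump, $\ell_s\le\mathrm{poly}\cdot\rho_s$. Replacing $b_s$ by $b'_s$ thus changes the price by at most $\mathrm{poly}\cdot\lambda(\xi+\mathrm{err}_s)$. Changing the metric adds $\mathrm{poly}\cdot\lambda\xi$. This proves the claim and the first assertion.

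Now fix the noise of all arcs except $e$, where $e$ occurs in some plan of $\mathcal F$. Almost surely, $e\in\Pi_g$ exactly when
$$\zeta_e<\min_{\Pi\in\mathcal F,\,e\notin\Pi}\Phi_g(\Pi)-\min_{\Pi\in\mathcal F,\,e\in\Pi}\big(\Phi_g(\Pi)-\zeta_e\big).$$
The right side does not depend on $\zeta_e$, and it changes by at most $\mathrm{poly}\cdot\lambda\Delta_g$. The density of $\zeta_e$ is $m_0^3/\lambda$. $\square$

*Proof of Theorem 3.1.* It remains to prove resiliency. Consider one trial. Since $|J-J'|\le\sum_s\mathrm{err}_s$, Lemmas 3.9, 3.5(b) and 3.4(a) give $\sum_g\mathbb E\Delta_g\le\mathrm{poly}\cdot\xi m$. Hence $\mathbb E|\Phi(\mu)-\Phi'(\mu)|\le\mathrm{poly}\cdot\xi V$ for each of the poly many guesses. Because $\tau$ and $\tau'$ are uniform, the runs select the same guess and agree on acceptance, except with probability $\mathrm{poly}\cdot\xi$.

It now suffices to bound the relabelings for each fixed $\mu$. Follow the path that determines the label of $p$, up to the first place where the runs differ. Each name $s$ on this path satisfies $d(p,s)\le\mathrm{poly}\cdot\rho_p$. By Lemma 3.3(b), a name $s$ lies on at most $\mathrm{poly}/\nu_s$ paths. There are three cases.

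**Case 1: $\sigma(p)=s\ne\sigma'(p)$.** By Lemmas 3.9 and 3.5(a), this has probability at most $\mathrm{poly}\cdot\xi\nu_s$. Only $\mathrm{poly}/\nu_s$ points $p$ are close enough to $s$, so the total is $\mathrm{poly}\cdot\xi n$.

**Case 2: both runs jump from $s$, to different names.** Let $t\neq s$ be the target in the first run, so $d(s,t)\le\mathrm{poly}\cdot\rho_s$. For fixed $s,t$, the probability is at most $\mathrm{poly}\cdot\xi\nu_s\nu_t$. The expected number of affected points is then at most $\mathrm{poly}\cdot\xi\nu_t$. For each $t$ there are at most $\mathrm{poly}/\nu_t$ choices of $s$, so the total is $\mathrm{poly}\cdot\xi n$.

**Case 3: an arc with tail $s$ lies in exactly one plan.** By (2), $s$ lies in the support $U$ of a piece of the first run, and the arc belongs to that piece's group $g$. The arc is $(s,\bot)$, or $(s,t)$ with $t\in\Gamma_{2N}(s)$. Its set $I$ of names lies in $\mathcal E$. Fix the pieces and the order. Averaging over the assignment to groups and over $\theta$ gives
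$$\mathbb E\Delta_g\le\mathrm{poly}\cdot\xi\,\big(1+Y(U)+Y(P)/G\big).$$
Both $\nu(\mathcal R\cap\Gamma_N(U))$ and $\nu(\mathcal R)/G$ are at most poly. By Lemmas 3.10 and 3.5(b), the arc lies in exactly one plan with probability at most $\mathrm{poly}\cdot\xi\nu^I$. Summing over the arcs with tail $s$ gives $\mathrm{poly}\cdot\xi\nu_s$. The total is again $\mathrm{poly}\cdot\xi n$.

Finally, both runs reach trial $i$ with probability at most $2^{1-i}$, and each trial uses fresh randomness. Summing over the trials at most doubles the bound. $\square$

## 4. Hardness for Resilient $k$-means in Fixed Dimension

**Theorem 4.1.** *There is an absolute constant $D_0$ such that the following holds for each fixed $D\ge D_0$ and all sufficiently small $\varepsilon$. Suppose an $L\xi$-resilient algorithm for $k$-means in $\mathbb R^D$ returns, with probability at least $0.99$, at most $(1+\varepsilon)k$ clusters of cost at most $(1+\varepsilon)\mathrm{OPT}$. Then $L\ge\varepsilon^{-(D-D_0)/4}$.*

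By Markov's inequality, this covers algorithms with at most $k$ clusters and expected ratio $1+\varepsilon/100$. Notation in this section is local. We fix a small absolute constant $\eta$. Constants in expressions involving $\eta$ are absolute and do not depend on $\eta$.

### 4.1. Hardness Construction

**The code.** Fix a large constant $t$ and a linear code $\mathcal C\subseteq\mathbb F_2^t$ of dimension at least $3t/4$ and distance at least $t/100$. Take a $t$-regular expander on $N$ vertices in which each set $U$ of at most $\eta_0N$ vertices spans at most $t|U|/1000$ edges. Here $\eta_0$ is an absolute constant, fixed before $\eta$.

A *choice* $x$ gives each vertex $v$ a word $x_v\in\mathcal C$, indexed by the edges at $v$. It *violates* an edge if the two ends disagree on it. The choices with no violation are the *codewords*. Viewed as edge labelings, they form a linear code of dimension at least $Nt/4$.

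**The graph.** The *terminals* are the pairs $(v,c)$ with $c\in\mathcal C$. Two distinct terminals *conflict* if they have the same $v$ or disagree on an edge. Join each conflicting pair by two paths of odd length, called *wires*. Attach to each terminal $o$ a *pendant* path $o,w_o,w_o'$. The data points will be the edges of this graph. Put
$$k=(N|\mathcal C|-N)+N|\mathcal C|+\tfrac12\,\#\{\text{interior vertices of wires}\}.$$

**The embedding.** Give the terminals distinct addresses in $\{10,20,\dots,10\ell\}^j$, where $N=\Theta(\ell^j)$. Place the terminal with address $x$, and its pendant, at $(x,x,0)\in\mathbb R^{2j+1}$. Route a wire between addresses $x$ and $y$ along
$$(x,x,0)\to(x,x,10\ell)\to(x,y,10\ell)\to(x,y,20\ell)\to(y,y,20\ell)\to(y,y,0).$$
Its vertices are spaced $\eta$ apart, with $O(1)$ shorter steps to meet the corners and fix the parity. Thus each wire has $\Theta(\ell)$ edges, and $n=\Theta(N\ell)$.

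Wires with no common terminal stay at distance at least 10. So the vertices can be colored with $O(1/\eta)$ colors such that any two within distance 4 have different colors. Let $f(w)$ be the position of $w$ followed by the unit vector of its color. Represent the edge $ww'$ by the point $f(w)+f(w')$. The dimension is $2j+D_1$ for an absolute constant $D_1$.

**The perturbations.** Let $g$ assign a real number to each expander edge, and let $\bar g$ be its truncation to $[-1,1]$. For $o=(v,c)$, put
$$y_o=\frac1t\sum_{e\ni v}(-1)^{c_e}\bar g_e,\qquad h_o=\eta(1-y_o).$$
Stretch the color vector of $w_o'$ to length $\sqrt{1+2h_o}$. The instances for $g$ and $g'$ are $O(\|g-g'\|_\infty)$-close.

Put $a=1+2\eta^2$. Disjoint edges are at squared distance at least 4. Before stretching, adjacent edges are at squared distance in $[2,2a]$, and this equals $2a$ for all but $O(N)$ pairs. Stretching adds $2h_o$ for the two edges of the pendant at $o$, and it affects no other adjacent pair.

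### 4.2. Analysis

Choose $\ell=\Theta(1/\varepsilon)$ such that $\varepsilon n\le\eta^2N$. Call a clustering *good* if it has at most $(1+\varepsilon)k$ clusters and cost at most $(1+\varepsilon)\mathrm{OPT}$. For a choice $x$, write $y(x)=\sum_vy_{(v,x_v)}$.

**Lemma 4.2.** *Each good clustering decodes to a choice $x$ that violates $O(\eta N)$ edges and has $y(x)\ge y(x^*)-O(\eta N)$ for every codeword $x^*$. If two decoded choices differ at $\eta_0N$ or more vertices, then the clusterings label $\Omega(n)$ points differently.*

*Proof.* A cluster of $i$ points costs $1/i$ times the sum of its squared pairwise distances.

Given $x^*$, take all terminals other than the $(v,x^*_v)$, all vertices $w_o$, and suitable alternate interior vertices of each wire. This is a vertex cover of size $k$. Cluster the edges into stars around it, giving $ow_o$ to $o$ when possible. Split stars if needed to obtain exactly $k$. This shows
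$$\mathrm{OPT}\le a(n-k)+\eta\big(N-y(x^*)\big).$$

Now take a good clustering. Let $n_b$ count the points in clusters that are not stars. Let $\mathcal O$ be the set of terminals whose pendant is a cluster. The graph is triangle-free with bounded degrees, so a non-star with $i$ edges contains $\Omega(i^2)$ disjoint pairs. The cost is therefore at least $a(n-k)-O(\eta^2N)+\sum_{o\in\mathcal O}h_o+\Omega(n_b)$. Hence
$$n_b=O(\eta N),\qquad\sum_{o\in\mathcal O}h_o\le\eta\big(N-y(x^*)\big)+O(\eta^2N).\tag{3}$$

Mark, with multiplicity, the common vertex of each star cluster with at least two edges. Also mark a non-terminal end of every remaining edge. There are at most $k+O(\eta N)$ marks, and they cover all edges. Let $I$ be the set of unmarked terminals, and let $e_I$ be the number of conflicts inside $I$.

The *surplus* counts the marks beyond one per marked terminal, one per pendant, and half the interior vertices of each wire. It is at most $|I|-N+O(\eta N)$. Each conflict in $I$ forces a surplus mark on both of its wires, and $|I|-e_I\le N$. Thus
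$$2e_I\le\text{surplus}\le e_I+O(\eta N).$$
So $e_I$ and the surplus are $O(\eta N)$, and $|I|\ge N-O(\eta N)$.

It follows that all but $O(\eta N)$ vertices $v$ have a unique $c$ with $(v,c)\in I$. Set $x_v=c$ for these, and choose the rest arbitrarily. Then $x$ violates $O(\eta N)$ edges. A terminal of $I$ whose pendant has no surplus belongs to $\mathcal O$, so (3) gives the bound on $y(x)$.

Finally, consider a wire with no surplus and an end in $I$. Its marks are exactly the odd interior vertices, counted from that end. Its edges are therefore clustered in consecutive pairs from that end. For all but $O(\eta N)$ of the vertices with $x_v\ne x'_v$, a wire between $(v,x_v)$ and $(v,x_v')$ is paired from opposite ends in the two clusterings. Each such wire contains $\Omega(\ell)$ relabeled points. $\square$

**Lemma 4.3.** *If two choices each violate at most $B$ edges, then they differ at no more than $B$ vertices or at more than $\eta_0N$ vertices.*

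*Proof.* Let $U$ be the set where they differ, and suppose $|U|\le\eta_0N$. At each $v\in U$, the two words differ on at least $t/100$ edges. Each such edge lies inside $U$ or is violated by one of the choices. So $t|U|/100\le t|U|/500+2B$, which gives $|U|\le B$ for large $t$. $\square$

*Proof of Theorem 4.1.* Let $B=O(\eta N)$ be the bound from Lemma 4.2, with $\eta$ so small that $2B\le\eta_0N$. By Lemma 4.3, differing at no more than $B$ vertices is an equivalence relation on the choices with at most $B$ violations. Fix a representative of each class.

Let $g$ be standard Gaussian. Some codeword matches the signs of $g$ on a fixed information set, which has at least $Nt/4$ edges. Given these signs, its other edges contribute independent terms of mean zero. Since $\mathbb E|\bar g_e|>0.6$, it has $y\ge N/4$ with probability $1-o(1)$. In that event, a good clustering decodes to a class whose representative has $y\ge N/8$. For a fixed representative, Hoeffding's inequality bounds the probability of $y\ge N/8$ by $e^{-cN}$, for a constant $c>0$.

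Fix the algorithm's random bits. Let $A_i$ be the set of $g$ for which the output is good, it decodes to class $i$, and the representative of that class has $y\ge N/8$. These sets are disjoint. Let $g'$ be $(1-s)$-correlated with $g$, where $s=10/(cN)$. Gaussian hypercontractivity (O'Donnell, 2014, Ch. 11) gives
$$\Pr[g,g'\in A_i]\le\Pr[A_i]^{2/(2-s)}\le e^{-5}\Pr[A_i].$$

Sum over $i$ and average over the random bits. With probability at least $0.9$, both outputs are good, they decode to different classes, and $\|g-g'\|_\infty=O(\sqrt{(\log N)/N})$. By Lemmas 4.2 and 4.3, $\Omega(n)$ labels then change. Hence
$$L=\Omega\big(\sqrt{N/\log N}\big)=\Omega\big(\varepsilon^{-j/2}/\sqrt{\log\varepsilon^{-1}}\big).$$
Take $j=\lfloor(D-D_1)/2\rfloor$ and $D_0=D_1+2$. $\square$

## Impact Statement

These results are theoretical. The exponents are large, and the algorithm is not meant for direct use.

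## A. Missing Proofs of Section 3

### A.1. Radii and a reference solution

*Proof of Lemma 3.3.* The function $\rho$ is 1-Lipschitz by inclusion of balls. The claims on $\pi^K$ follow, using any $q\in B(x,\rho_x)$ for the upper bound.

For (a), cover the ball by $\mathrm{poly}(K)$ sets of diameter $t/2$. A set containing a point with $\rho\ge t$ has fewer than $2^z\lambda_0/t^z$ points. For (b), apply (a) to dyadic annuli and sum the geometric series. For its second part, take $t=\rho_x/2$ and add $|B(x,\rho_x/2)|\le 4/\nu_x$. For (c), use $3K_2\rho_q\ge\pi_q\ge\pi_p-4\rho_p\ge3\rho_p$. $\square$

**Lemma A.1.** *We have $h<k$. Let $C$ be an optimal set of $k-h$ centers.*

*(a) Its cost is at most $\mathrm{OPT}+O(\varepsilon V)$.*

*(b) Every $p\in P$ has $d(p,C)\le T^2\rho_p$.*

*(c) Call $c\in C$ crowded if another center lies within $8H\rho_c$. At most $\mathrm{poly}(H)m$ centers are crowded.*

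*Proof.* Let $j$ attain the minimum defining $\lambda$. Then $\mathrm{OPT}_{k-j}=O((j+1)\lambda)$, so $m=O(j+1)$ and $h\le j/2$.

Suppose $j\ge1$, and let $C_i$ be optimal with $k-i$ centers, where $i\le j/2$. Replace each center of an optimal $(k-j)$-solution by its nearest member of $C_i$. The resulting subset costs $O(j\lambda)$ and omits at least $j-i$ centers. For $1\le s\le j-i$, form $\Omega(j/s)$ disjoint blocks of $s$ omitted centers. Each point is affected by the deletion of at most one block, and by no more than when all are deleted. So some block can be deleted at extra cost $O(s\lambda)$.

Taking $i=0$ and $s=h$ proves (a), which is trivial if $h=0$. Now take $i=h$ and $s=1$. It follows that adding a center to $C$ saves $O(\lambda)$, since otherwise a swap would improve $C$. This also holds for $j=0$, where $C$ costs $O(\lambda)$. If $d(p,C)=x\rho_p$ with $x>2$, then adding $p$ saves at least $\lambda_0((x-1)^z-1)$ on $B(p,\rho_p)$. This proves (b).

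For (c), choose $i$ crowded centers, at least a third of them, such that the nearest neighbor of each is not chosen. This is possible because a graph of out-degree one is 3-colorable. Delete them. A point at distance at least $\rho_c/2$ from its deleted center $c$ pays $O(H^z)$ times its old cost. The other points of $c$ pay $O(H^z\lambda_0)$ in total. By the definition of $\lambda$,
$$\Omega(i\lambda)\le\mathrm{OPT}_{k-i}\le O(H^z)(V+i\lambda/T),$$
so $i=O(H^zm)$. $\square$

### A.2. Calm points and early points

*Proof of Lemma 3.4.* (a) A point with $d(p,C)\ge\rho_p/(4H)$ has $\nu_p\le(4H)^zd(p,C)^z/\lambda_0$. These points have total mass at most $\mathrm{poly}(T)m$. The other points served by any one center have mass $O(1)$. So we may discard the $\mathrm{poly}(T)m$ centers that are crowded or whose cluster costs more than $\lambda_0/H^5$.

For a remaining $p$, its center serves all of $B(p,2H\rho_p)$. Hence at most $16H^{-3}/\nu_p$ of these points lie outside $B(p,\rho_p/(2H))$. This gives $r_p\ge2$.

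(b) Let $p$ be calm. The definition of $\rho_p$ gives $|B(p,\rho_p/H)|\le1/\nu_p\le|B(p,H\rho_p)|$. Calmness then gives the stated size bound, and
$$|B(p,H\rho_p)\setminus B(p,\rho_p/H)|\le1/(H\nu_p).\tag{4}$$
If $q\in B(p,H\rho_p/4)$, then $B(q,\rho_q)\subseteq B(p,H\rho_p)$, so $\rho_q\ge\rho_p/2$. Thus $\pi_p\ge K_2\rho_p/2$, and $p$ is dense in both runs.

Suppose this $q$ is also calm. Each of the inner balls $B(p,\rho_p/H)$ and $B(q,\rho_q/H)$ lies in the other point's outer ball. If they were disjoint, each would have at most $1/H$ times the size of the other. So they meet, and $d(p,q)\le3\rho_p/H$. Hence $d(p,q)\le\rho_p$ is an equivalence relation on calm points. Its classes are the clumps.

Pick one point $p$ from each clump. At most $k$ of them have a center of $C$ within $\rho_p$. For the others, the inner balls are disjoint and cost at least $\lambda_0/2$ each.

(c) The earliest point $s$ of $B(p,H\rho_p/4)$ is early and lies in $\Gamma_H(p)$. So it is calm and belongs to the clump. In both runs it is a name, witnessed by itself, and every point of the clump selects it.

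Suppose another point $q$ of the clump is a name in either run, with witness $y$. Lemma 3.3(c) gives $\rho_y\le2K_2\rho_q$. So $B(y,\rho_y)$ lies in $B(q,H\rho_q/4)$, and by (4) it is too large to avoid $B(q,\rho_q/H)$. Since $\rho_y\ge\rho_q/2$, we get $s\in B(y,2\rho_y)$. But $s$ precedes $q$, a contradiction. $\square$

*Proof of Lemma 3.5.* (a) Generate the order by independent uniform times in $[0,1]$. For $s\in I$, cover $\Gamma_H(s)$ by $\mathrm{poly}(H)$ subsets of diameter $\rho_s/(4H)$, and pick a point $p_0$ in each. For $p$ in the same subset, $B(p_0,\rho_{p_0})\subseteq B(p,2\rho_p)$. Each ball $B(p_0,\rho_{p_0})$ has at least $1/(\mathrm{poly}(H)\nu_s)$ points.

In each such ball, take the least time of a point outside $I$, or 1 if there is none. Let $t_s$ be the largest of these values. If $s$ is early, its time is at most $t_s$. Also $\mathbb E\,t_s^4\le\mathrm{poly}(H)\nu_s^4$. Condition on the times outside $I$ and apply Hölder's inequality.

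(b) Expand
$$Y(U)=\sum_{s\in U}\ \sum_{q\in\mathcal R\cap\Gamma_N(s)}\big(\nu_q\mathbf 1_{s\in\mathcal E}+\mathbf 1_{\{s,q\}\subseteq\mathcal E}\big)$$
and apply (a) and Lemma 3.3(a). For each $q$, the terms with $s,q\notin I$ contribute at most $\mathrm{poly}(N)\nu^I\nu_q$. The remaining terms contribute at most $\mathrm{poly}(N)\nu^I$ in total.

(c) Expand one factor $Y(U_i)$ in the same way, apply (b) to the other, and use $\nu(\mathcal R)\le\mathrm{poly}(T)m$. $\square$

### A.3. Plans and clusterings

*Proof of Lemma 3.7.* Serve each star from an optimal center for its weights. Let $x_s$ be the distance from $s$ to that center, or $x_s=\ell_s$ if $s$ jumps. The anchors give
$$\sum_s x_s^z/(T\nu_s)\le\mathrm{val}(\Pi).$$

Each jump multiplies $\rho$ by at most $10T^3/K_3$. Between consecutive jumps, $\ell$ shrinks by the same factor. So if $s=\sigma(p)$ jumps and its path ends at $t$, then $d(s,t)\le(1+O(\varepsilon))\ell_s$. Since $\rho_s=O(K_2\rho_p)$, we also have $\rho_t\le\rho_p/(2F)$. Hence $F\rho_t\le d(p,t)\le\mathrm{poly}(T)\rho_p$.

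Apply $(x+y)^z\le(1+\varepsilon)x^z+(2/\varepsilon)y^z$. Each $p$ pays at most $1+O(\varepsilon)$ times its share of $\mathrm{val}(\Pi)$, plus up to two extra terms. These are $O(x_s^z/\varepsilon)$ if $\kappa_p<1$, and $O(x_t^z/\varepsilon)$ if $s$ jumps.

A name $t$ occurs in an extra term of either kind only for points with $F\rho_t\le d(p,t)\le\mathrm{poly}(T)\rho_p$. By Lemma 3.3(b), there are at most $\mathrm{poly}(T)/(F\nu_t)\le\varepsilon^2/(T\nu_t)$ of these. So the extra terms total $O(\varepsilon)\mathrm{val}(\Pi)$. $\square$

**Lemma A.2.** *There is a plan $\Pi^*$, depending only on the order and $\theta$, with exactly $J_+$ arcs and $\mathbb E(\mathrm{val}(\Pi^*)-\mathrm{OPT})_+=O(\varepsilon V)$. The name set $Q$ of each of its moves has $\mathrm{len}(Q)\le1/4$.*

*Proof.* Let $c_s$ be the center of $C$ nearest to $s$. Let $s$ jump if $K_3\rho_{c_s}\le\varepsilon\rho_s/4$. In that case
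$$\ell_s\le d(s,c_s)+3K_3\rho_{c_s}\le(1+\varepsilon)d(s,C).$$
Group the other names into stars according to $c_s$. In the star of $c$, all radii lie between $\rho_c/(T^2+1)$ and $4K_3\rho_c/\varepsilon$. Lemma A.1(b) now gives the length bounds. There are at most $k-h$ stars, hence at least $J$ arcs. We bound the value of this plan and then delete any excess arcs.

Evaluate each star at its center in $C$. By Lemma 3.5(a), the anchors contribute at most $\mathrm{poly}(H)V/T\le\varepsilon V$ in expectation.

Now fix $p$, with nearest center $c$. Write $s=\sigma(p)$, $t=d(p,c)$ and $l=d(p,s)\le\theta\pi_p$. The contribution of $p$ is at most
$$X_p=\big(l+(1+\varepsilon)d(s,C)\big)^z,\qquad\text{where }d(s,C)\le l+t .$$
If $s$ does not jump, it is also at most $(1+O(\varepsilon))d(p,c_s)^z$, because $\kappa_p<1$ implies $l\ge F\rho_s\ge d(s,C)/\varepsilon$.

If $l\le\varepsilon t$, then $X_p\le(1+O(\varepsilon))t^z$. So assume $t<l/\varepsilon$, which gives $X_p=O(\pi_p/\varepsilon)^z$.

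**Case 1: $\pi_c\ge\varepsilon\pi_p$.** This includes every dense $p$, for which $t\le\pi_p/2$. Here $\rho_c\ge\varepsilon\pi_p/(3K_2)$ and $\rho_s\le3\pi_p$. If $c_s=c$, then $s$ does not jump, and $p$ contributes $(1+O(\varepsilon))t^z$. Otherwise $d(c,c_s)=O(\pi_p/\varepsilon)$, so $c$ is crowded and $p\in\Gamma_H(c)$. Since $X_p\le\mathrm{poly}(H)\lambda_0\nu_p$, all such points together contribute at most $\mathrm{poly}(H)m\lambda_0\le\varepsilon V$.

**Case 2: $\pi_c<\varepsilon\pi_p$.** Now $p$ is not dense, and $t\ge(1-\varepsilon)\pi_p$. If $d(s,C)\le\varepsilon\pi_p$, then $X_p\le(1+O(\varepsilon))t^z$. Otherwise, recall that $\rho_s\le5\pi_p/K_2$. The points of $B(s,\rho_s)$ are then at distance between $\varepsilon\pi_p/2$ and $O(\pi_p/\varepsilon)$ from $C$. Together they pay at least $\varepsilon K_2\lambda_0/10$ in $C$.

Sort these remaining points $p$ into dyadic classes $\pi_p\in[x,2x)$. Choose a maximal $x$-separated set in each class. All points of the class have $\rho\ge x/K_1$. By Lemma 3.3(a), those within $x$ of a chosen point contribute at most $\mathrm{poly}(K_1)\lambda_0$. Charge this to the ball $B(s,\rho_s)$ of the chosen point. A data point is charged by $O(\log\varepsilon^{-1})$ classes, and $O(1)$ times by each. The total is at most $\mathrm{poly}(K_1)V/K_2\le\varepsilon V$.

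Summing over $p$ and applying Lemma A.1(a) completes the proof. $\square$

### A.4. Pieces

*Proof of Lemma 3.6.* Disjointness and independence are immediate. The products $a_q\chi_t(q)$ change by a factor $e^{O(W^2\xi)}$. Because of the factor $(R/t)^{1/W}$, the radius $R_t(p)$ changes by a factor $e^{O(W^3\xi)}$. The bound on the change of $\psi$ follows.

The function $R_t$ is 1-Lipschitz. So $\psi_{t,q}(p)>0$ implies $R_t(q)\ge2t$ and $\Gamma_N(p)\subseteq B(q,R_t(q)/2)$. The sum of $a\chi_t$ over this ball is below $M$, and $\chi_t\ge1/\mathrm{poly}(N)$ on $\Gamma_N(p)$. Finally, $a=\nu$ on rough points. $\square$

Call $p$ *cramped* if $R_t(p)<W^5\rho_p$, where $t$ is its band. Call it *padded* if some piece has $\psi=1$ on all of $\Gamma_N(p)$. Put $A(\mu)=a\{p:\alpha_p\le e^{2\varepsilon}\}$. From now on, let $\mu$ be the first guess with $A(\mu)\ge Wm$, or the last guess if there is none. This choice does not depend on the randomness of the trial.

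**Lemma A.3.** *Let $m>m_0$. The expected number of cramped names is at most $m/W$. For any fixed order and $\theta$, a given name is neither cramped nor padded with probability $O((\log N)/W)$.*

*Proof.* A set of score at most 2 has $d(q,q')\ge\rho_q/2$ for all its pairs, so its rate is at least $\lambda_0/25$. At the first guess, no such set exists, and Lemma 3.4(a) gives $A<Wm$. Comparing $\mu$ with the preceding guess therefore gives
$$a\{p:\alpha_p\le e^\varepsilon\}\le eWm.\tag{5}$$
Let $p$ lie in band $t$, and let $x\ge1$. Summing Lemma 3.3(a) over dyadic radii, with $b$ large enough, gives
$$\sum_{q\in B(p,xte^{2W})}\nu_q\chi_t(q)\le(xe^W)^{O(1)}.\tag{6}$$

If $p$ is cramped, the sum of $a\chi_t$ over $B(p,W^5\rho_p)$ is at least $M/e^2$. By (6), the points with $\alpha>e^\varepsilon$ contribute at most $e^{O(W)-\varepsilon W^2}\le1$ to this sum.

Split each band into $O(W)$ classes $\rho\in[x,2x)$. In each class, choose a maximal $x$-separated set of cramped points. A chosen point accounts for cramped mass $O(1)$. Each $q$ lies in the balls of at most $\mathrm{poly}(W)$ chosen points per band, and $\sum_t\chi_t(q)=O(1)$. So (5) bounds the cramped mass by $\mathrm{poly}(W)m/M$. Lemma 3.5(a) gives the first claim.

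Now fix a name $s$. Except with probability $O((\log N)/W)$, the value $\ln\rho_s$ is at least $2\ln N$ from both ends of its band. Fix such bands, and suppose that $R=R_t(s)\ge W^5\rho_s$.

The keys of $s$ are independent exponentials. Let $y$ be a witness of $s$. By Lemma 3.3(c), the points of $B(y,\rho_y)$ have total rate at least $1/\mathrm{poly}(K_2)$. By (6), the points farther than $R/8$ from $s$ have total rate at most $e^{-W}$. So the least key belongs to a point within $R/8$, except with probability $1/W$.

In an exponential race, a competitor with share $w$ of the total rate wins by a factor $e^x$ with probability at least $we^{-x}$. Thus the winner leads by a factor $e^{2/W}$, except with probability $2/W$. For $p\in\Gamma_N(s)$, every key differs from the corresponding key of $s$ by a factor $e^{O(N/W^3)}$. So when all these events hold, $s$ is padded. $\square$

### A.5. Proof of Lemma 3.8

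We exhibit good plans for the groups. Their total noise is at most $G\lambda/m_0\le\varepsilon V$. Empty plans are always available, and they give $\Phi(\mu)\le\Lambda J_+$.

By (1) and Lemma 3.5(c), $\mathbb EJ_+^2\le\mathrm{poly}(N)m^2$. So using empty plans when $J>Zm$ costs at most $\varepsilon V$ in expectation. Assume $J\le Zm$. If $m\le m_0$, then $\Pi^*$ is feasible for the single group and has no penalty, so we are done. Assume $m>m_0$.

**Clean moves.** Call a name *clean* if $\omega_s\le1/Z$. By Lemma 3.4, its clump has $\nu$-mass at least $1/2$ and lies in its atom, and all other points of the atom are rough. Hence $b_s$ consists of mass $(1\pm O(1/H))/\nu_s$ within $3\rho_s/H$ of $s$, plus mass at most $\mathrm{poly}(N)/(Z\nu_s)$ in $\Gamma_N(s)$.

Consider a move on a set $Q$ of clean names with $\mathrm{len}(Q)\le1$. Since clumps are separated, $|Q|\le\mathrm{poly}(N)$ and $\mathrm{rate}(Q)\ge\lambda_0$. Moving each clump to its name and applying Minkowski's inequality gives
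$$\text{price per arc}=(1\pm O(1/H))\,\mathrm{rate}(Q).\tag{7}$$

Call a move of $\Pi^*$ *dirty* if one of its names is not clean. Otherwise call it *cheap* if its rate is at most $e^{-\varepsilon}\mu$, and *dear* if not.

In a cheap move, replacing a name by any point $p$ of its clump gives a set of score at most 1. So $a_p=\nu_p$ on these clumps. By Lemma 3.6, a piece contains at most $2M^2$ names of cheap moves. A dirty move has at most $\mathrm{poly}(N)$ clean names, and each of its other names has $\omega_s>1/Z$. So the dirty moves inside a piece with support $U$ have at most $\mathrm{poly}(Z)Y(U)$ arcs.

**Replacing dear moves.** All moves of $\Pi^*$ have rate at most $\mathrm{poly}(N)\lambda_0$. If a dear move exists, then $\mu$ is not the last guess, so $A(\mu)\ge Wm$. From the points with $\alpha_p\le e^{2\varepsilon}$, discard each $p$ such that

* $r_p<2$, or
* some $x\in\Gamma_N(p)$ has $\omega_x>1/Z$, or
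* $\Gamma_N(p)$ contains a name used by an arc of $\Pi^*$.

By Lemmas 3.3(a), 3.4(a) and 3.5(a), the expected discarded mass is at most $\mathrm{poly}(Z)m$.

Each remaining $p$ lies in a set $Q$ of score at most $e^{2\varepsilon}$. Every $q\in Q$ has $r_q>1/2$, so $\nu(B(q,2\rho_q/H))\ge1/2>\omega_q$. This ball therefore contains a calm point, whose clump has a clean name within $O(\rho_q/H)$ of $q$. Replace each $q$ by that name. This changes the rate and the length by factors $1\pm O(1/H)$. We obtain a move $Q_p\subseteq\Gamma_N(p)$ of length at most 1. By (7), its price is at most $(1+O(\varepsilon))\mu$ per arc.

A move of length at most 1 with a padded name lies in one piece and has no penalty in that piece's group. Discard $p$ if $Q_p$ has no padded name. By Lemma A.3 and Markov's inequality, activity $A(\mu)/2$ remains, except with probability $\mathrm{poly}(Z)/W$. In the exceptional case we use empty plans, at expected cost at most $\varepsilon V$.

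Otherwise, select moves greedily. After selecting $Q_p$, discard $\Gamma_N(Q_p)$, which has activity at most $\mathrm{poly}(N)$. Once a piece with support $U$ holds $\lceil M^2\rceil$ selected moves, discard $\Gamma_N(U)$, which has activity at most $M^2$. This yields at least $Wm/\mathrm{poly}(N)\ge Zm$ disjoint moves.

Replace the dear moves by just enough selected moves to restore the number of arcs. We overshoot by at most $\mathrm{poly}(N)$ arcs. By (7) and $m>m_0$, the new price is at most $(1+O(\varepsilon))\mathrm{price}(\Pi^*)+\varepsilon V$.

**Distributing the moves.** Delete the cheap and dirty moves that have no padded name, and call the result $\Pi^\circ$. By Lemma A.3, we lose at most $\mathrm{poly}(Z)m/W$ arcs in expectation.

Let $n_i$ be the number of arcs of $\Pi^\circ$ in piece $i$. Cheap and selected moves contribute at most $\mathrm{poly}(M)$ arcs per piece, and at most $2Zm$ in total. For dirty moves, apply Lemma 3.5(c). Together these bounds give $\mathbb E\sum_in_i^2\le\mathrm{poly}(M)m$.

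The assignment of pieces to groups is independent of $\Pi^\circ$. Let $n^{(g)}$ be the number of arcs that group $g$ receives. Its conditional variance is at most $\sum_in_i^2/G$, so
$$\sum_g\mathbb E\,\big|n^{(g)}-|\Pi^\circ|/G\big|\le\Big(G\,\mathbb E\sum_in_i^2\Big)^{1/2}\le\frac{\mathrm{poly}(M)\,m}{\sqrt{m_0}} .$$
Trim each group to at most $\lceil J_+/G\rceil\le m_0^2$ arcs. The resulting plans are feasible and have no penalties. Their total expected shortfall is at most $\varepsilon^2m$, which costs $O(\varepsilon V)$ at price $\Lambda$. Lemma A.2 now gives the claim. $\square$

## B. Proof of Corollary 3.2

Run RESILIENTMERGE, and then choose a center for each label class $U$ as follows. Take $K=\lceil K_1\rceil$ fresh shared random orders of $P$, and let $y_i$ be the first member of $U$ in the $i$-th order. Put $f(c)=\frac1K\sum_id(y_i,c)^z$. Draw a fresh $\theta$ as in Step 2. Let $\hat c$ be the first point of $\{c:f(c)\le\theta\min f\}$ in a shared random order of $X$.

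**Resiliency.** The samples for $U$ and $U'$ differ with probability at most $K|U\triangle U'|/|U\cup U'|$. This multiplies the number of changes by $O(K)$.

Suppose the samples agree, and let $n(\theta)$ be the size of the candidate set in the first run. Both candidate sets lie between the first run's sets for $\theta e^{-O(\xi)}$ and $\theta e^{O(\xi)}$. Except with probability $O(\xi/\varepsilon)$, the smaller set is nonempty. The centers then differ with probability at most $\ln\big(n(\theta e^{O(\xi)})/n(\theta e^{-O(\xi)})\big)$. The average over $\theta$ telescopes to $O(\varepsilon^{-1}\xi\log|X|)$.

**Cost.** Let $\bar f=\mathbb Ef$, with minimizer $c^*$ and minimum $r^z$. Put $d_i=d(y_i,c^*)$ and $x=d(\hat c,c^*)$. We have $f(\hat c)-f(c^*)\le2\varepsilon f(c^*)$, and the right side has mean $2\varepsilon r^z$.

For $c,c'$ within $2^{13}r$ of $c^*$,
$$|d(y_i,c)^z-d(y_i,c')^z|=O\big(d(c,c')(r+d_i)^{z-1}\big).$$
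Take an $\varepsilon r$-net of this ball, of size $\mathrm{poly}(1/\varepsilon)$. At each net point, $f(c)-f(c^*)$ has variance $O(r^{2z}/K)$. So its expected largest deviation from $\bar f(c)-\bar f(c^*)$ on the ball is $O(\varepsilon r^z)$. This handles the case $x\le2^{13}r$.

If $x>2^{13}r$, then $\bar f(\hat c)\le2x^z$. The outcomes with $f(\hat c)-f(c^*)\ge x^z/2$ thus contribute $O(\varepsilon r^z)$. For the other outcomes, use $d(y_i,\hat c)\ge|x-d_i|$.

* For $z=2$, the sample mean $\bar d$ of the $d_i$ exceeds $x/4$. Then $x\le8(\bar d-\mathbb E\bar d)$, and the contribution is $O(r^2/K)$.
* For $z=1$, at least $K/8$ of the $d_i$ exceed $x/8$. The probability that $K/8$ of them exceed $t$ is at most $2^K(r/t)^{K/8}$. Applying this for $t\ge2^{10}r$ bounds the contribution by $2^{-\Omega(K)}r$.

Hence $\mathbb E\bar f(\hat c)\le(1+O(\varepsilon))r^z$. Summing over the classes and rescaling $\varepsilon$ proves the corollary. $\square$
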